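# SHARP COMPLEXITY THRESHOLDS FOR STATIC PREDICTION GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that faces responsive senders, such as a spam filter, can be chosen as the learner's part of a Nash equilibrium of a static prediction game. For Nash logistic regression and the Nash support vector machine, the known solvers are guaranteed to converge when a normalized product $\kappa$ of the two regularization parameters exceeds one. We determine the complexity of finding an equilibrium for every value of $\kappa$. With uniform cost factors, the problem can be solved in polynomial time if $\kappa\ge 1/4$, and it is PPAD-complete for every fixed $\kappa<1/4$. With instance-specific cost factors, the transition occurs exactly at $\kappa=1$. Hardness holds for linear classifiers, squared Euclidean regularizers, unconstrained actions, and inverse-polynomial accuracy. In contrast, if the sample is linearly separable, or has at least as many features as instances, an equilibrium can be found in polynomial time for every $\kappa$.

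**Key Words:** Static Prediction Games, Nash Equilibrium, Performative Stability, PPAD

## 1. Introduction

A spam filter influences the mail on which it is tested. Abusive senders rewrite their templates to get past it, and legitimate senders adjust their newsletters to avoid being blocked. Brückner, Kanzow, and Scheffer (2012), building on Brückner and Scheffer (2009), model this situation as a simultaneous-move game. A learner chooses a linear classifier, and a data generator pays to move the training instances. They propose that the learner deploy the classifier of a Nash equilibrium.

This proposal requires that the players can compute an equilibrium. For Nash logistic regression and the Nash support vector machine, Brückner et al. prove uniqueness and give convergent solvers when a normalized product $\kappa$ of the regularization parameters satisfies $\kappa\ge1$ and $\kappa>1$, respectively. In their experiments with uniform cost factors, the solvers still agree at $\kappa=1/4$. At $1/8$ and $1/16$, some runs fail to converge or reach different equilibria. A small $\kappa$ means that manipulation is cheap, which is the case in which modeling the adversary matters most. It is therefore important to know whether the obstacle lies in the solvers or in the game.

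Later work on randomized prediction games (Rota Bulò et al., 2017), multiple learners (Tong et al., 2018), and Bayesian regression games (Guo et al., 2021) also relies on monotonicity conditions in the tradition of Rosen (1965). An equilibrium classifier is a performatively stable point in the sense of Perdomo et al. (2020). Anagnostides et al. (2026a) show that such points are PPAD-hard to find just beyond the regime in which retraining contracts. Their reduction is free to design the distribution shift, and they leave open the complexity of stability in their model of strategic classification. Anagnostides et al. (2026b) solve affine variational inequalities over a Euclidean ball in polynomial time and prove hardness for general quadratic operators. Neither result decides the present problem. Here the response is nonlinear but rigid: every instance moves along the same direction, opposite to the weight vector.

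We prove the following classification for both games.

| class of games | polynomial time | PPAD-complete |
|---|---|---|
| uniform cost factors | $\kappa\ge 1/4$ | every fixed $\kappa<1/4$ |
| arbitrary cost factors | $\kappa\ge 1$ | every fixed $\kappa<1$ |
| weakly separable samples | every $\kappa$ | — |

Thus the bound of Brückner et al. is the exact limit of tractability for their general model. With uniform cost factors it can be relaxed by a factor of four and no more, unless PPAD has polynomial-time algorithms. The last row includes the sample representation used in their experiments.

Several of our techniques have precedents. Bisection over a family of convex problems is used for trust-region steps (Moré and Sorensen, 1983) and rank-one games (Adsul et al., 2011). The reduction draws on path embeddings (Hirsch et al., 1989), reversible computation (Bennett, 1973), gate-by-gate encodings of paths (Rubinstein, 2016), and Fourier-based approximation by sigmoids (Barron, 1993). Its central step shows that a large group of almost identical emails can supply both a concave potential and one non-gradient feedback term, and that this suffices for hardness.

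Section 2 defines the computational problem, and Section 3 eliminates the data generator from it. Section 4 gives the algorithm. Section 5 constructs the hard instances and derives the thresholds, and Section 6 discusses their scope.

## 2. Problem Setting

We are given instances $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^m$ with labels $y_i=+1$ (spam) or $y_i=-1$ (non-spam). The learner chooses $\mathbf w\in\mathbb R^m$, and the data generator chooses $\dot{\mathbf x}=(\dot{\mathbf x}_1,\dots,\dot{\mathbf x}_n)$. Their costs are

$$\hat\theta_{-1}(\mathbf w,\dot{\mathbf x})=\sum_{i=1}^n c_{-1,i}\,\ell(\mathbf w^{\mathsf T}\dot{\mathbf x}_i,y_i)+\frac{\rho_{-1}}2\|\mathbf w\|^2,$$

$$\hat\theta_{+1}(\mathbf w,\dot{\mathbf x})=\sum_{i=1}^n c_{+1,i}\,\ell(\mathbf w^{\mathsf T}\dot{\mathbf x}_i,-1)+\frac{\rho_{+1}}{2n}\sum_{i=1}^n\|\dot{\mathbf x}_i-\mathbf x_i\|^2 .$$

The regularization parameters $\rho_{\pm1}$ are positive. Each player's cost factors are positive and sum to one. They are *uniform* if they all equal $1/n$. We set

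$$\kappa:=\frac{\rho_{-1}\rho_{+1}}{n\,\mathbf c_{-1}^{\mathsf T}\mathbf c_{+1}},$$

which equals $\rho_{-1}\rho_{+1}$ for uniform cost factors.

*Nash logistic regression* uses the loss $\ell(z,y)=\log(1+e^{-yz})$. The *Nash support vector machine* uses the trigonometric loss with a fixed rational smoothness factor $s>0$. This loss equals $\frac{s-yz}2-\frac s\pi\cos\frac{\pi yz}{2s}$ for $|z|\le s$ and $\max(0,-yz)$ otherwise. All statements below apply to both games.

Brückner et al. allow compact convex action spaces, and in their experiments they use arbitrarily large balls. We work without constraints. This gives the same equilibria as sufficiently large balls: comparison with $\mathbf w=\mathbf 0$ bounds every best response of the learner, and the generator's response is then bounded as well.

**Definition 1** *An $\varepsilon$-equilibrium is a pair of actions from which neither player can lower their cost by more than $\varepsilon$. The equilibrium problem is to compute a rational $\varepsilon$-equilibrium, given rational game data and $\varepsilon>0$ in binary.*

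In particular, a polynomial-time algorithm must run in time polynomial in $\log(1/\varepsilon)$.

## 3. The Reduced Prediction Game

We first establish the inequality from which the constant $1/4$ arises. We then express equilibria as the zeros of a vector field on the learner's action space.

### 3.1 An Inequality for the Loss Functions

Let $\sigma(z):=\ell'(z,-1)$ and $b_i:=(1+y_i)/2$, so that $\ell'(z,y_i)=\sigma(z)-b_i$. Let $\alpha:=\sigma'(0)$, which is $1/4$ for the logistic loss and $\pi/(4s)$ for the trigonometric loss. In both cases,

$$0\le\sigma\le1,\qquad 0\le\sigma'\le\alpha,\qquad \sigma(-z)=1-\sigma(z),\qquad \sigma(z)=\tfrac12+\alpha z+O(|z|^3).$$

**Lemma 2** *For $z\in\mathbb R$, $p=\sigma(z)$, and $b\in\{0,1\}$,*

$$(p-b)z\ge-\frac1{8\alpha},\tag{1}$$

$$(p-b)p\le\frac14+2\alpha(p-b)z.\tag{2}$$

**Proof.** Let $z\ge0$ and $\tau=2p-1$. If $p<1$, then $2\alpha z$ equals $\operatorname{artanh}\tau$ or $\arcsin\tau$. Both power series begin with $\tau$, and their other coefficients lie in $[0,\frac12]$. Hence $2\alpha z\le\tau+\frac{\tau^2}{2(1-\tau)}$. Multiplying by $1-p=(1-\tau)/2$ gives

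$$2\alpha z(1-p)\le\tfrac14-(1-p)^2,$$

which also holds if $p=1$. Together with the symmetry of $\sigma$, this proves (1), and it proves (2) for $b=0$ and $z\le0$.

For $b=0$ and $z\ge0$, we have $p^2-\frac14\le p\tau\le2\alpha pz$. For $b=1$, the left side of (2) is nonpositive, and the right side is nonnegative by (1). ■

We will also use (1) as the tail bound $\sigma(-z)\le1/(8\alpha z)$ for $z>0$.

### 3.2 Eliminating the Data Generator

Write $c_i:=c_{-1,i}$ and $\rho:=\rho_{-1}$. We call $a_i:=nc_{+1,i}/\rho_{+1}$ the *mobility* of instance $i$. Then $\kappa=\rho/\sum_ic_ia_i$, and any positive mobilities can be realized by suitable $\mathbf c_{+1}$ and $\rho_{+1}$.

For $\mathbf w\in\mathbb R^m$ and an independent parameter $r\ge0$, define $z_i$ and $p_i$ by

$$z_i+a_ir^2p_i=\mathbf w^{\mathsf T}\mathbf x_i,\qquad p_i=\sigma(z_i).\tag{3}$$

The solution $z_i$ is unique. It is nondecreasing and $1$-Lipschitz in $\mathbf w^{\mathsf T}\mathbf x_i$, and $a_i$-Lipschitz in $r^2$. Set

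$$F_r(\mathbf w):=\sum_ic_i\Big(\ell(z_i,-1)+\tfrac12a_ir^2p_i^2-b_i\mathbf w^{\mathsf T}\mathbf x_i\Big),\qquad \mu(\mathbf w,r):=\rho-\sum_ic_ia_i(p_i-b_i)p_i .$$

Differentiating and using (3) gives $\nabla F_r(\mathbf w)=\sum_ic_i(p_i-b_i)\mathbf x_i$. Since $p_i$ is nondecreasing in $\mathbf w^{\mathsf T}\mathbf x_i$, the function $F_r$ is convex. By (3) and (1),

$$\mathbf w^{\mathsf T}\nabla F_r(\mathbf w)+r^2\mu(\mathbf w,r)=\rho r^2+\sum_ic_i(p_i-b_i)z_i\ \ge\ \rho r^2-\frac1{8\alpha}.\tag{4}$$

The generator's first-order conditions show that its best response is $\dot{\mathbf x}_i(\mathbf w)=\mathbf x_i-a_ip_i\mathbf w$, where $r=\|\mathbf w\|$. The learner's gradient against this response is

$$\mathbf g(\mathbf w):=\sum_ic_i(p_i-b_i)\dot{\mathbf x}_i(\mathbf w)+\rho\mathbf w=\nabla F_r(\mathbf w)+\mu(\mathbf w,r)\mathbf w,\qquad r=\|\mathbf w\|.\tag{5}$$

The equilibrium classifiers are exactly the zeros of $\mathbf g$.

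Let $M\ge2$ bound $m$, $n$, all $\|\mathbf x_i\|$, and both regularization parameters and their reciprocals. Choose an integer $R=M^{O(1)}$ with $\rho R^2\ge1+1/(8\alpha)$. On balls of radius $M^{O(1)}$, the maps above have values and Lipschitz constants of size $M^{O(1)}$.

**Lemma 3** *Let $\varepsilon,\delta\le1$. If $\|\mathbf g(\mathbf w)\|\le\delta$, then every pair within distance $\delta$ of $(\mathbf w,\dot{\mathbf x}(\mathbf w))$ is an $M^{O(1)}\delta^2$-equilibrium. Conversely, every $\varepsilon$-equilibrium satisfies $\|\mathbf g(\mathbf w)\|\le M^{O(1)}\sqrt\varepsilon$. The equilibrium problem belongs to PPAD.*

**Proof.** In the first statement, (4) gives $\|\mathbf w\|\le M^{O(1)}$. Both players' gradients at the pair then have norm at most $M^{O(1)}\delta$, and strong convexity bounds their possible gains.

At an $\varepsilon$-equilibrium, comparison with the action $\mathbf 0$ gives $\|\mathbf w\|\le M^{O(1)}$. Strong convexity gives $\|\dot{\mathbf x}-\dot{\mathbf x}(\mathbf w)\|^2\le2n\varepsilon/\rho_{+1}$. The learner's cost is therefore $M^{O(1)}$-smooth, and its gradient has norm at most $M^{O(1)}\sqrt\varepsilon$. Replacing $\dot{\mathbf x}$ by $\dot{\mathbf x}(\mathbf w)$ changes the gradient by at most the same order.

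Let $\Pi$ be the projection onto the ball of radius $R$. The map $\mathbf w\mapsto\mathbf w':=\Pi(\mathbf w-\mathbf g(\mathbf w))$ sends $[-R,R]^m$ into itself. It can be evaluated to any precision in polynomial time, and its Lipschitz constant has polynomial bit length. For such maps, finding $\mathbf w$ with $\|\mathbf w-\mathbf w'\|\le\delta$ is in PPAD (Etessami and Yannakakis, 2010). If $\|\mathbf w'\|=R$, then $\mathbf w'^{\mathsf T}\mathbf g(\mathbf w)\le R\delta$, whereas $\mathbf w'^{\mathsf T}\mathbf g(\mathbf w')\ge1$ by (4). This is impossible once $\delta$ is below a suitable inverse power of $M$. The projection is therefore inactive, and $\|\mathbf g(\mathbf w)\|\le\delta$. ■

## 4. Finding a Nash Equilibrium

Equation (5) has the form of the optimality condition for minimizing $F_r$ over the ball of radius $r$, with multiplier $\mu$. We will search for a radius at which the actual multiplier equals $\mu$. This yields an equilibrium provided that the minimizer lies on the sphere. The following assumption will ensure that it does.

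**Assumption 1** *At least one of the following holds:*

1. *the sample is weakly separable, that is, some $\mathbf d\ne\mathbf 0$ satisfies $y_i\mathbf d^{\mathsf T}\mathbf x_i\ge0$ for all $i$;*
2. *$\rho_{-1}\rho_{+1}\ge n\sum_{i:\,y_i=-1}c_{-1,i}c_{+1,i}$;*
3. *the data generator's cost factors are uniform and $\rho_{-1}\rho_{+1}\ge1/4$.*

The first condition holds whenever $m\ge n$: either $\mathbf d^{\mathsf T}\mathbf x_i=y_i$ can be solved for all $i$, or some $\mathbf d\neq\mathbf 0$ is orthogonal to the sample. It thus covers the kernel PCA representation of Brückner et al., in which $m=n$. The second condition follows from $\kappa\ge1$, but it places no restriction on the mobility of spam.

Using $2m$ linear programs, we find a weakly separating $\mathbf d$ with $\|\mathbf d\|_\infty=1$ if one exists. Otherwise we set $\mathbf d:=\mathbf 0$. For small $\delta>0$ and $r\in[\delta,R]$, define

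$$\mathbf w_r:=\operatorname*{argmin}_{\|\mathbf w\|\le r}\ F_r(\mathbf w)+\frac\delta2\|\mathbf w-2R\mathbf d\|^2.\tag{6}$$

Let $\mathbf h_r$ be the gradient of this objective at $\mathbf w_r$, and put

$$\psi(r):=r\big(\mu(\mathbf w_r,r)+\delta\big)-\|\mathbf h_r\|.$$

**Lemma 4** *Under Assumption 1, if $|\psi(r)|<\delta^2$, then $\|\mathbf w_r\|=r$ and $\|\mathbf g(\mathbf w_r)\|\le M^{O(1)}\delta$.*

**Proof.** We first show that $\mathbf h_r\ne\mathbf 0$. Suppose $\mathbf d\neq\mathbf 0$. Then $\mathbf d^{\mathsf T}\nabla F_r\le0$ because $y_i(p_i-b_i)\le0$. Also $\mathbf d^{\mathsf T}(\mathbf w_r-2R\mathbf d)<0$. Hence $\mathbf d^{\mathsf T}\mathbf h_r<0$.

Now suppose $\mathbf d=\mathbf 0$ and $\mathbf h_r=\mathbf 0$. We claim that $\mu(\mathbf w_r,r)\ge0$. Under the second condition, this follows from $(p_i-b_i)p_i\le1-b_i$. Under the third, all mobilities equal some $a\le4\rho$. Let $Q:=\sum_ic_i(p_i-b_i)p_i$. Since $\mathbf w_r^{\mathsf T}\nabla F_r(\mathbf w_r)=-\delta\|\mathbf w_r\|^2\le0$, Equations (2) and (3) give

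$$Q\le\tfrac14+2\alpha\big(\mathbf w_r^{\mathsf T}\nabla F_r(\mathbf w_r)-ar^2Q\big)\le\tfrac14-2\alpha ar^2Q .$$

Thus $Q\le\frac14$ and $\mu=\rho-aQ\ge0$. The claim gives $\psi(r)\ge r\delta\ge\delta^2$, a contradiction.

Since $\mathbf h_r\neq\mathbf 0$, optimality in (6) yields $\mathbf w_r=-r\mathbf h_r/\|\mathbf h_r\|$. Substitution into (5) gives

$$\mathbf g(\mathbf w_r)=\psi(r)\frac{\mathbf w_r}{r}-2\delta(\mathbf w_r-R\mathbf d),$$

which proves the bound. ■

**Algorithm 1** Radius Bisection for Nash Prediction Games

*Require:* A game satisfying Assumption 1 and a tolerance $\varepsilon_0\in(0,1]$.

1. If $\|\mathbf g(\mathbf 0)\|\le\varepsilon_0$, return $\mathbf 0$.
2. Set $\delta:=\varepsilon_0/M^C$ for a sufficiently large constant $C$. Set $r_-:=\delta$ and $r_+:=R$.
3. Set $r:=(r_-+r_+)/2$. Solve (6) and compute $\tilde\psi$ with $|\tilde\psi-\psi(r)|\le\delta^2/4$.
4. If $|\tilde\psi|\le\delta^2/2$, return $\mathbf w_r$ to accuracy $\delta$.
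5. Set $r_-:=r$ if $\tilde\psi<0$, and $r_+:=r$ otherwise. Go to step 3.

**Theorem 5** *Under Assumption 1, the equilibrium problem can be solved in polynomial time.*

**Proof.** By Lemma 3, it suffices to show that Algorithm 1 finds $\mathbf w$ with $\|\mathbf g(\mathbf w)\|\le\varepsilon_0$ in polynomial time. Suppose that it passes step 1. Then

$$\psi(\delta)\le-\|\mathbf g(\mathbf 0)\|+M^{O(1)}\delta<0.$$

Optimality in (6) gives $\mathbf w_r^{\mathsf T}\mathbf h_r=-r\|\mathbf h_r\|$, so (4) yields $R\psi(R)\ge1-2\delta R^2\|\mathbf d\|>0$.

The vector $\mathbf w_r/r$ minimizes a $\delta^3$-strongly convex function over the unit ball. The gradient of this function is $M^{O(1)}$-Lipschitz in $r$. Hence $\mathbf w_r$ and $\psi(r)$ are Lipschitz in $r$ with constant $M^{O(1)}\delta^{-3}$.

The algorithm maintains $\psi(r_-)<0<\psi(r_+)$, so it stops after $O(\log(M/\delta))$ iterations. Each convex problem (6) can be solved to the required precision by the ellipsoid method (Grötschel et al., 1988). Lemma 4 applies to the final radius. ■

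## 5. Hard Instances of the Nash Prediction Game

We reduce from the PPAD-complete problem End-of-Line (Papadimitriou, 1994; Daskalakis et al., 2009). Its input consists of Boolean circuits $\mathsf S,\mathsf P:\{0,1\}^{n_0}\to\{0,1\}^{n_0}$ of fan-in at most two, with $\mathsf P(0)=0\neq\mathsf S(0)$. A *solution* is a string $u$ with $\mathsf P(\mathsf S(u))\ne u$, or a string $u\ne0$ with $\mathsf S(\mathsf P(u))\ne u$.

Proposition 8 encodes such an instance in a vector field that is a gradient except in one coordinate. Lemma 9 expresses this field through sigmoids, and Lemma 10 realizes the result by a training sample. Lemma 11 treats instance-specific cost factors, and Theorem 12 states the thresholds.

Throughout this section, "polynomial" refers to the size of the End-of-Line instance. The polynomials may depend on the loss and on $\kappa$. A parameter chosen "large" or "small" is a suitable polynomial or inverse polynomial in those chosen before it.

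### 5.1 A Potential with One Feedback Coordinate

**Definition 6** *A function is* local *if it is given as a sum of polynomially many $C^{12}$ terms, each depending on at most ten coordinates. On boxes of polynomial size, the terms must be computable to inverse-polynomial accuracy in polynomial time and have known polynomial bounds on their derivatives of orders $0$ to $12$.*

*Given numbers $L_j>0$, let $\mathcal Q:=\prod_j[-L_j-2,L_j+2]$. A point $\mathbf u\in\mathcal Q$ is a* $\delta$-rest point *of a field $\mathbf V$ if, for every $j$,*

$$u_j\ge-L_j\ \Rightarrow\ V_j(\mathbf u)\le\delta,\qquad\qquad u_j\le L_j\ \Rightarrow\ V_j(\mathbf u)\ge-\delta .$$

We will build a potential, parametrized by a clock $t$, whose stationary points include curves that follow the End-of-Line paths. It may have many other stationary points. A test function distinguishes the intended curves from the others, and the feedback pushes the clock in opposite directions in the two cases. The clock can then rest only at a solution.

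*Two programs.* The memory consists of blocks $I,X,Y$ of $n_0$ bits each, a block $Z$ with one bit per gate of $\mathsf S$, and a block $Z'$ with one bit per gate of $\mathsf P$. We add gates to $\mathsf P$ that compute the disjunction of its input bits, and we call the resulting bit $\xi_\bullet$ the *flag*.

Let $\mathcal A_0$ be the set of states in which all blocks other than $I$ are zero. Two programs start from these states and write one bit per step:

- Program $-$ copies $I$ to $X$, clears $I$, evaluates $\mathsf S$ on $X$ in $Z$, copies the output to $Y$, and evaluates $\mathsf P$ on $Y$ in $Z'$.
- Program $+$ copies $I$ to $Y$, clears $I$, evaluates $\mathsf P$ on $Y$ in $Z'$, copies the output to $X$, and evaluates $\mathsf S$ on $X$ in $Z$.

Both have the same number $l$ of steps. Let $\mathcal A_k^\pm$ be the set of states after $k$ steps. If step $k$ writes bit $j$, then

$$\mathcal A^\pm_{k-1}=\{\boldsymbol\xi:\ \mathcal C^\pm_k\text{ holds},\ \xi_j=f^{\rm old}\},\qquad \mathcal A^\pm_{k}=\{\boldsymbol\xi:\ \mathcal C^\pm_k\text{ holds},\ \xi_j=f^{\rm new}\}.\tag{7}$$

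Here $\mathcal C_k^\pm$ lists the current zero, copy, and gate equations for the bits other than $j$. Each equation involves at most three bits. The functions $f^{\rm old}$ and $f^{\rm new}$ read at most two bits other than $j$. For a clearing step, $f^{\rm old}$ is the stored copy and $f^{\rm new}=0$. For every other step, $f^{\rm old}=0$.

Write $[u,u']$ for the state with $I=0$, $X=u$, $Y=u'$, and correctly evaluated gates. Then

$$\mathcal A_l^-=\{[u,\mathsf S(u)]\},\qquad \mathcal A_l^+=\{[\mathsf P(u),u]\}.$$

The state $\boldsymbol\xi^*:=[0,0]$ is the only state in $\mathcal A_l^+$ with flag zero, and it does not belong to $\mathcal A_l^-$. Every other state in exactly one of these two sets has a solution in block $X$ or $Y$.

*Smooth tests.* Fix a nondecreasing, piecewise polynomial $C^{12}$ function $\vartheta$ that is $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. Let $\beta(x):=\vartheta(8|x|/3)$, which is $0$ for $|x|\le\frac18$ and $1$ for $|x|\ge\frac14$.

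We now let $\boldsymbol\xi$ be real and put $\bar\xi_j:=\vartheta(\xi_j)$. Boolean functions are evaluated at $\bar{\boldsymbol\xi}$ through their multilinear extensions. For a system $\mathcal C$ of equations on a set of bits, let $\operatorname{pen}(\mathcal C)$ be the sum of the violation indicators of its equations, plus $\beta(\xi_j)\beta(\xi_j-1)$ for each bit in the set. For $\mathcal A_k^\pm$ this set contains all bits, and for $\mathcal C_k^\pm$ it contains all but the written bit.

The penalty is nonnegative. If it is less than one, the coordinates in the set are within $\frac14$ of a satisfying assignment, and their rounded values are locally constant. If they are within $\frac18$ of such an assignment, the penalty vanishes.

*The potential.* Introduce the clock $t$ and a variable $\lambda$ whose sign selects the program. Write $\vartheta_i:=\vartheta(t-i)$. This is $0$ for $t\le i$ and $1$ for $t\ge i+1$. Define

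$$q:=2\vartheta_{-1}-1-2\vartheta_{5l}\,\bar\xi_\bullet,$$

$$\mathbf T:=\bar{\boldsymbol\xi}+\sum_\pm\vartheta(\pm\lambda)\sum_{k=1}^l\Big[(\vartheta_{5k-5}-\vartheta_{5k-3})(f^{\rm old}-\bar\xi_j)+(\vartheta_{5k-3}-\vartheta_{5k-1})(f^{\rm new}-\bar\xi_j)\Big]\mathbf e_j,$$

where $j$, $f^{\rm old}$, and $f^{\rm new}$ belong to step $k$ of program $\pm$. With a constant $M_0>0$ to be chosen, the potential is

$$\Phi_0:=\frac{\lambda^3}3-q\lambda+\frac12\|\boldsymbol\xi-\mathbf T\|^2+\frac{M_0}2\vartheta_{5l+1}\big((\lambda-1)^2+\|\boldsymbol\xi-\boldsymbol\xi^*\|^2\big).$$

The curve $\lambda^2=q$ consists of two tracks $\lambda=\pm1$ over $0\le t\le5l$. They join on the left, and they also join on the right unless the flag is zero. The test function is

$$\begin{aligned}\Delta:={}&\beta(\lambda^2-q)+(1-\vartheta_0)\operatorname{pen}(\mathcal A_0)+\vartheta_{5l-1}\Big[\operatorname{pen}(\mathcal A_l^+)+\vartheta(-\lambda)(1-\bar\xi_\bullet)\Big]\\&+\sum_\pm\vartheta(\pm\lambda)\Big[\sum_{k=0}^l(\vartheta_{5k-2}-\vartheta_{5k+1})\operatorname{pen}(\mathcal A^\pm_k)+\sum_{k=1}^l(\vartheta_{5k-5}-\vartheta_{5k-1})\operatorname{pen}(\mathcal C^\pm_k)\Big].\end{aligned}$$

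All its terms are nonnegative.

**Lemma 7** *Suppose that $\Delta<1$ and that every coordinate $x$ of $(\lambda,\boldsymbol\xi)$ satisfies*

$$x\ge-2\ \Rightarrow\ \partial_x\Phi_0\le\tfrac18,\qquad\qquad x\le2\ \Rightarrow\ \partial_x\Phi_0\ge-\tfrac18.\tag{8}$$

*Then $\Delta=0$, or block $X$ or $Y$ of $\bar{\boldsymbol\xi}$ is a solution.*

**Proof.** The first term of $\Delta$ gives $|\lambda^2-q|<\frac14$. For $0\le t\le5l$ we have $q=1$, so the selectors $\vartheta(\pm\lambda)$ are locally constant and select exactly one program. We omit its sign. The penalties that have weight one give the following cases.

(a) Suppose $0\le t\le5l$ and $|t-5k|\le1$. Then $\boldsymbol\xi$ is coordinatewise within $\frac14$ of $\bar{\boldsymbol\xi}\in\mathcal A_k$. By (7), $\mathbf T=\bar{\boldsymbol\xi}$.

(b) Suppose $5k-4\le t\le5k-1$ with $1\le k\le l$. Then all coordinates except the written one, $\xi_j$, are within $\frac14$ of bits that satisfy $\mathcal C_k$. The vector $\mathbf T$ agrees with these bits, and

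$$T_j=(1-\vartheta_{5k-3})f^{\rm old}+\vartheta_{5k-3}f^{\rm new}$$

does not depend on $\xi_j$.

(c) Suppose $t\le0$ or $t\ge5l$. Then $\boldsymbol\xi$ is within $\frac14$ of a state in $\mathcal A_0$ or $\mathcal A_l^+$, respectively, and $\mathbf T=\bar{\boldsymbol\xi}$.

In every case, $\mathbf T$ and $q$ are locally constant in $(\lambda,\boldsymbol\xi)$. For $t\le5l+1$, this gives

$$\partial_\lambda\Phi_0=\lambda^2-q,\qquad\nabla_{\boldsymbol\xi}\Phi_0=\boldsymbol\xi-\mathbf T.$$

For $t>5l+1$, the inequality $q>-\frac14$ forces the flag to be zero. Thus $\mathbf T=\boldsymbol\xi^*$ and $q=1$, and the term $\vartheta(-\lambda)(1-\bar\xi_\bullet)$ forces $\lambda>0$. The last term of $\Phi_0$ then adds to each of the displayed derivatives a quantity of the same sign.

Since $|\lambda|<2$ and all $T_j\in[0,1]$, condition (8) implies in all cases that

$$|\lambda^2-q|\le\tfrac18,\qquad\|\boldsymbol\xi-\mathbf T\|_\infty\le\tfrac18.$$

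Hence the first term of $\Delta$ vanishes, and so does the penalty of every system that $\mathbf T$ satisfies.

Let $t\le5l-1$. For $t\le0$, only $\mathcal A_0$ has positive weight. In case (a), only $\mathcal A_k$, $\mathcal C_k$, and $\mathcal C_{k+1}$ can have positive weight, and $\mathbf T$ satisfies them by (7). In case (b), $\mathbf T$ satisfies $\mathcal C_k$. If $\mathcal A_{k-1}$ has positive weight, then $t<5k-3$ and $T_j=f^{\rm old}$. If $\mathcal A_k$ has positive weight, then $t>5k-2$ and $T_j=f^{\rm new}$. Thus $\Delta=0$ in each case.

Finally, let $t>5l-1$. Then $\mathbf T=\bar{\boldsymbol\xi}\in\mathcal A_l^+\cup\mathcal A_l^-$. If this state lies in both sets, its flag is one and all terms vanish. If it equals $\boldsymbol\xi^*$, then $q=1$ and $\lambda>0$. The sign follows from $\boldsymbol\xi^*\notin\mathcal A_l^-$ for $t\le5l$, and from the term $\vartheta(-\lambda)(1-\bar\xi_\bullet)$ for $t\ge5l$. Again all terms vanish. Every remaining state contains a solution. ■

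**Proposition 8** *One can construct in polynomial time a local function $\Phi$ and polynomially bounded positive numbers $B$, $L_j$, and $1/\delta$ such that every $\delta$-rest point of*

$$\mathbf V(\mathbf u):=\nabla\Phi(\mathbf u)+B\|\mathbf u\|^2\mathbf e_0\tag{9}$$

*yields an End-of-Line solution.*

**Proof.** Let $\mathbf u=(t,\lambda,\boldsymbol\xi,\zeta)$, where $t$ is coordinate $0$ and $\zeta$ is a new variable. Take $L_0=5l+2$, and take $L_j=2$ for the coordinates of $(\lambda,\boldsymbol\xi)$. Maxima below are over the corresponding box.

Choose $M_0$ so that $M_0/20-1$ bounds all partial derivatives of the first three terms of $\Phi_0$. For $t\ge5l+2$, condition (8) then puts $(\lambda,\boldsymbol\xi)$ coordinatewise within $\frac1{20}$ of $(1,\boldsymbol\xi^*)$, where $\Delta=0$. For $t\le-1$, we have $q=-1$. Thus, under (8),

$$t>L_0\ \Rightarrow\ \Delta=0,\qquad\qquad t<-L_0\ \Rightarrow\ \Delta\ge1.\tag{10}$$

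Choose $D\ge\max\Delta+2\max\|(t,\lambda,\boldsymbol\xi)\|^2+3$. Set $L_\zeta=D+1$ and

$$\Phi_1:=\Phi_0+\tfrac12(\zeta-D+\Delta)^2,\qquad\Phi:=\Phi_1-B\big(D-\tfrac12\big)^2t,$$

where $B\ge1+\max|\partial_t\Phi_1|$. Each term of $\mathbf T$ and $\Delta$ involves at most five coordinates, so $\Phi$ is local. Choose $\delta$ with $\delta(1+\max\|\nabla\Delta\|)\le\frac18$.

Consider a $\delta$-rest point. Since $V_\zeta=\zeta-D+\Delta$ and $0\le D-\Delta\le D$, we have $|\zeta-D+\Delta|\le\delta$. The rest conditions for $(\lambda,\boldsymbol\xi)$ therefore imply (8). Moreover,

$$V_0=\partial_t\Phi_1+B\Big(\|\mathbf u\|^2-\big(D-\tfrac12\big)^2\Big).$$

If $\Delta=0$, then $\zeta\ge D-\frac14$, so $V_0\ge1$ and $t<-L_0$. If $\Delta\ge1$, then $|\zeta|\le D-\frac34$, so $V_0\le-1$ and $t>L_0$. Both contradict (10). Hence $0<\Delta<1$, and Lemma 7 provides a solution. ■

### 5.2 From Potentials to Sigmoids

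Fix a rational $\kappa\in(0,\frac14)$. We add a coordinate $v_*$ that will act as an intercept, and we write $\mathbf v=(\mathbf u,v_*)$. The fields that we can realize by training samples have the form

$$\mathbf N(\mathbf v):=B\|\mathbf v\|^2\mathbf e_0+\nabla\Psi(\mathbf v)-\Lambda\mathbf v+Kv_*\mathbf e_*+\mathbf f+\frac1H\sum_{j=1}^J\sigma(\mathbf k_j^{\mathsf T}\mathbf v)\mathbf k_j.\tag{11}$$

Here $\Lambda,K>0$, the number $H$ is a positive integer, and

$$\Psi(\mathbf v):=\frac{\alpha(1+4\kappa)}{16}\|\mathbf v\|^4+Bv_0\|\mathbf v\|^2+\frac{8B^2}{\alpha(1-16\kappa^2)}v_0^2.$$

**Lemma 9** *For the data of Proposition 8, one can construct in polynomial time a field (11) with polynomially bounded parameters such that $\|\mathbf N(\mathbf u,v_*)\|\le\delta/4$ implies that $\mathbf u$ is a $\delta$-rest point of (9).*

**Proof.** We first match the two fields on $\mathcal Q\times\{1\}$ and then exclude approximate zeros elsewhere.

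*Approximation.* The function $\tilde\Phi(\mathbf u):=\Phi(\mathbf u)-\Psi(\mathbf u,1)-Bu_0$ is local. Multiply each of its terms by a cutoff in that term's variables which equals one on a neighborhood of the box. Extend the product periodically, with a polynomial period.

Integration by parts bounds the Fourier coefficient with integer index $\boldsymbol\nu\ne\mathbf 0$ by a polynomial times $\|\boldsymbol\nu\|_\infty^{-12}$. There are at most ten variables, so truncation at $\|\boldsymbol\nu\|_\infty\le n_1$ changes the gradient by at most a polynomial divided by $n_1$. The retained coefficients can be approximated by Riemann sums in polynomial time. Thus $\nabla\tilde\Phi$ is approximated on $\mathcal Q$, to any inverse-polynomial accuracy, by polynomially many terms $\varphi(\boldsymbol\omega^{\mathsf T}\mathbf u)\boldsymbol\omega$ with sinusoids $\varphi$.

Add a linear function to each $\varphi$ to make it nondecreasing. This adds $\mathbf A\mathbf u$ to the field, for a symmetric matrix $\mathbf A$. Choose $\Lambda$ so large that $\Lambda\mathbf I-\mathbf A$ is diagonally dominant with positive diagonal. It is then a nonnegative combination of the matrices $\mathbf e_i\mathbf e_i^{\mathsf T}$ and $(\mathbf e_i\pm\mathbf e_j)(\mathbf e_i\pm\mathbf e_j)^{\mathsf T}$. Hence $\nabla\tilde\Phi(\mathbf u)+\Lambda\mathbf u$ is approximated by terms $\varphi(\boldsymbol\omega^{\mathsf T}\mathbf u)\boldsymbol\omega$ in which every $\varphi$ is nondecreasing and polynomially Lipschitz.

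For each such $\varphi$, cover the relevant interval by a grid $\tau_0<\tau_1<\cdots$ of mesh $h$. Choose integers $n_i\ge0$ with $|h^2n_i-\varphi(\tau_i)+\varphi(\tau_{i-1})|\le h^2$. Then

$$\varphi(\tau_0)+h^2\sum_in_i\,\sigma\big(h^{-2}(\tau-\tau_i)\big)$$

differs from $\varphi(\tau)$ by at most a polynomial times $h$. This is clear when each sigmoid is replaced by a unit step. At most two grid points are closer than $h$ to $\tau$, and at the others the sigmoid differs from the step by at most $h/(8\alpha)$.

Let $1/h$ be a large integer and $H:=h^{-4}$. Include $n_i$ copies of $h^{-2}(\boldsymbol\omega,-\tau_i)$ among the vectors $\mathbf k_j$, and collect the constant terms in $\mathbf f$. This gives a field $\mathbf N^\circ$ of the form (11), but with $K=0$. Its $\mathbf u$-components at $(\mathbf u,1)$ are within $\delta/4$ of $\mathbf V(\mathbf u)$ on $\mathcal Q$. We may assume $H\ge1/(\alpha\delta)$.

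*Confinement.* Obtain $\mathbf N$ from $\mathbf N^\circ$ by adding $K(v_*-1)\mathbf e_*$ and, for each coordinate $j$ of $\mathbf u$, the sigmoid terms of the two vectors $EH(\pm\mathbf e_j,-L_j-1)$. The number $E$ will be chosen before $K$. These two terms add

$$W_j:=E\Big[\sigma\big(EH(u_j-(L_j+1)v_*)\big)-\sigma\big(EH(-u_j-(L_j+1)v_*)\big)\Big]$$

to component $j$, and $u_jW_j\ge0$. Together, the new sigmoids add at most $C_E:=2E\sum_j(L_j+1)$ in absolute value to component $*$.

If $K\ge C_E^2$, then

$$(\mathbf v-\mathbf e_*)^{\mathsf T}(\mathbf N-\mathbf N^\circ)\ge K(v_*-1)^2-C_E|v_*-1|\ge-1.$$

The field $\mathbf N^\circ$ is a positive constant times $\|\mathbf v\|^2\mathbf v$, plus terms of at most quadratic growth. Therefore $\|\mathbf N(\mathbf v)\|\le1$ confines $\mathbf v$ to a ball of polynomial radius that does not depend on $E$ or $K$. Enlarge this ball to contain $\mathcal Q\times\{1\}$, and let $M_1\ge1$ bound the norm and Lipschitz constant of $\mathbf N^\circ$ on it. Set $E:=M_1+3$.

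Now let $\|\mathbf N(\mathbf v)\|\le\delta/4$. Component $*$ gives $K|v_*-1|\le1+M_1+C_E$. For large $K$, we obtain $M_1|v_*-1|\le\delta/4$ and $(L_j+1)|v_*-1|\le\frac12$ for all $j$. The tail bound then yields

$$|u_j|\le L_j\ \Rightarrow\ |W_j|\le\delta/4,\qquad\qquad|u_j|\ge L_j+2\ \Rightarrow\ |W_j|\ge E-1.$$

Since $|W_j|\le M_1+1$, it follows that $\mathbf u\in\mathcal Q$. Hence $|V_j(\mathbf u)+W_j|\le3\delta/4$. Finally, $W_j\ge-\delta/4$ if $u_j\ge-L_j$, and $W_j\le\delta/4$ if $u_j\le L_j$. These inequalities give the rest conditions. ■

### 5.3 From Sigmoids to Training Samples

If all instances lie at the origin and have unit mobility, the linear part of $\mathbf g$ is $(\kappa+\frac14\bar y)\mathbf w$, where $\bar y$ is the mean label. Its coefficient can be made negative exactly when $\kappa<\frac14$. We choose class proportions for which it is slightly negative and then magnify a neighborhood of $\mathbf w=\mathbf 0$.

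**Lemma 10** *Given a field (11) with polynomially bounded parameters and an inverse-polynomial $\delta$, one can construct in polynomial time an inverse-polynomial $\eta$ and a game with uniform cost factors, $\rho_{-1}=\kappa$, $\rho_{+1}=1$, and polynomially bounded rational features, such that*

$$\|\mathbf g(\mathbf w)\|\le\eta^4\quad\Longrightarrow\quad\|\mathbf N(\mathbf w/\eta)\|\le\delta/4.$$

**Proof.** In this proof, $O(\cdot)$ hides polynomial factors that do not depend on $\eta$. By (4), the condition $\|\mathbf g(\mathbf w)\|\le1$ confines $\mathbf w$ to a ball of constant radius, whatever the features are. On this ball, rounding polynomially bounded features to a sufficiently fine inverse-polynomial grid changes $\mathbf g$ by at most $\eta^4$. It thus suffices to use real features and to assume $\|\mathbf g(\mathbf w)\|\le2\eta^4$.

*The sample.* Make $J$ even by adding a zero vector if necessary. Let $1/\eta$ be a large even integer, and set $n:=H\eta^{-4}$. Include the $J$ non-spam instances $\mathbf k_j/\eta$, which we call *special*. The remaining instances form the *bulk*. It has even numbers $n\nu_+$ of spam instances and $n\nu_-$ of non-spam instances, where

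$$\nu_\pm=\tfrac12\mp(2\kappa+2\Lambda\eta^2)+O(\eta^4).$$

Both fractions are bounded away from zero because $\kappa<\frac14$. A bulk instance is $\mathbf x_i=\eta\boldsymbol\chi_i$, with

$$\boldsymbol\chi_i:=-\frac{2B}{\alpha\nu_{y_i}}\mathbf e_0\pm\sqrt{K/\alpha}\;\mathbf e_*-\frac{2b_i\eta^2}{\nu_+}\mathbf f.$$

Each of the two signs is used for half of each class.

Write $\langle\cdot\rangle$ for $1/n$ times a sum over the bulk. By construction,

$$\begin{gathered}\kappa+\tfrac14\langle y\rangle=-\Lambda\eta^2+O(\eta^4),\qquad-\tfrac12\langle y\boldsymbol\chi\rangle=\eta^2\mathbf f,\\ \alpha\langle(1-b)\boldsymbol\chi\rangle=-2B\mathbf e_0,\qquad\alpha\langle\boldsymbol\chi\rangle=-4B\mathbf e_0+O(\eta^2),\\ \alpha\langle\boldsymbol\chi\boldsymbol\chi^{\mathsf T}\rangle=\frac{16B^2}{\alpha(1-16\kappa^2)}\mathbf e_0\mathbf e_0^{\mathsf T}+K\mathbf e_*\mathbf e_*^{\mathsf T}+O(\eta^2).\end{gathered}\tag{12}$$

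*Every approximate zero has norm $O(\eta)$.* Let $r=\|\mathbf w\|$, and let $p^\circ$ solve $p^\circ=\sigma(-r^2p^\circ)$. The quotient $(1-2p^\circ)/r^2$ is positive and continuous for $r>0$, and it tends to $\alpha$ as $r\to0$. On the bounded range of $r$ under consideration, it is therefore at least a constant $c>0$.

For a bulk instance, (3) gives $p_i=p^\circ+O(\eta r)$. Since $(p_i-\frac12)z_i\ge0$,

$$(p_i-b_i)z_i\ge-\tfrac12y_iz_i=-\tfrac12y_i\mathbf w^{\mathsf T}\mathbf x_i+\tfrac12y_ir^2p_i.$$

By (1), the special instances contribute at least $-J/(8\alpha n)$ to the sum in (4). Equations (4) and (12) now give

$$\mathbf w^{\mathsf T}\mathbf g(\mathbf w)\ge\kappa r^2(1-2p^\circ)-O(\eta r^3+\eta^2r^2+\eta^3r+\eta^4).$$

The first term on the right is at least $\kappa cr^4$, and the left side is at most $2\eta^4r$. Hence $r=O(\eta)$.

*Expansion.* Write $\mathbf w=\eta\mathbf v$, so that $\|\mathbf v\|=O(1)$. For a bulk instance, (3) yields

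$$p_i-\tfrac12=\alpha\eta^2\big(\boldsymbol\chi_i^{\mathsf T}\mathbf v-\tfrac12\|\mathbf v\|^2\big)+O(\eta^4).$$

Consequently,

$$\begin{aligned}(p_i-b_i)(\mathbf x_i-p_i\mathbf w)={}&\eta\Big(\frac{y_i}4\mathbf v-\frac{y_i}2\boldsymbol\chi_i\Big)\\&+\alpha\eta^3\big(\boldsymbol\chi_i^{\mathsf T}\mathbf v-\tfrac12\|\mathbf v\|^2\big)\big(\boldsymbol\chi_i-(1-b_i)\mathbf v\big)+O(\eta^5).\end{aligned}$$

Apply $\langle\cdot\rangle$, add $\kappa\mathbf w$, and use (12). Up to $O(\eta^5)$, the result is $\eta^3$ times

$$\mathbf f-\Lambda\mathbf v+Kv_*\mathbf e_*+\frac{16B^2v_0}{\alpha(1-16\kappa^2)}\mathbf e_0+2B\big(\|\mathbf v\|^2\mathbf e_0+v_0\mathbf v\big)+\frac{\alpha(1+4\kappa)}4\|\mathbf v\|^2\mathbf v.$$

Since $\nabla(v_0\|\mathbf v\|^2)=\|\mathbf v\|^2\mathbf e_0+2v_0\mathbf v$, this is (11) without its sigmoid terms.

A special instance has score $z_j=\mathbf k_j^{\mathsf T}\mathbf v+O(\eta^2)$ and contributes $\eta^3H^{-1}\sigma(\mathbf k_j^{\mathsf T}\mathbf v)\mathbf k_j+O(\eta^5)$ to $\mathbf g$. Altogether,

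$$\mathbf g(\eta\mathbf v)=\eta^3\mathbf N(\mathbf v)+O(\eta^5).$$

Thus $\|\mathbf N(\mathbf v)\|=O(\eta)$, which is at most $\delta/4$ for small $\eta$. ■

### 5.4 The Complexity Thresholds

With instance-specific cost factors, one highly mobile legitimate sender can cancel most of the learner's regularization. This extends hardness up to $\kappa=1$.

**Lemma 11** *Fix a rational $\kappa\in[\frac14,1)$. Let $\mathbf g_0$ be the field of a game with uniform cost factors, $\rho_{-1}=\frac18$, $\rho_{+1}=1$, and polynomially bounded data. For any inverse-polynomial $\delta\le1$, one can add one feature and two instances to obtain a game with parameter $\kappa$ and polynomially bounded data, whose field satisfies*

$$\|\mathbf g(\mathbf w,w_\dagger)\|\le\delta/2\quad\Longrightarrow\quad\|\mathbf g_0(\mathbf w)\|\le\delta.$$

**Proof.** The old instances keep their cost factors $c_i$ and mobilities, and their new feature is zero. For a large constant $C$ and a large polynomial $\Gamma\ge C$, add the following instances.

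| index | label | features | $c_i$ | $a_i$ |
|---|---|---|---|---|
| $\mathrm h$ | $-1$ | $\Gamma^2\mathbf e_\dagger$ | $1/\Gamma$ | $A\Gamma$ |
| $\mathrm s$ | $+1$ | $(4\Gamma/C)\mathbf e_\dagger$ | $C$ | $1/\Gamma$ |

Set

$$A:=\frac{\kappa(1+C/\Gamma)-1/8}{1-\kappa},\qquad\rho:=\tfrac18+A.$$

Then $\rho/\sum_ic_ia_i=\kappa$ and $0<A\le2/(1-\kappa)$. We let $\mathbf g$ denote the field for these unnormalized cost factors. Normalizing them, together with $\rho$, preserves $\kappa$ and divides the field by at most $C+2$, which only changes the required accuracy by a constant factor.

Suppose $\|\mathbf g(\mathbf w,w_\dagger)\|\le\delta/2$. By (1) and the identity in (4), $r^2=\|\mathbf w\|^2+w_\dagger^2$ is bounded by a constant that depends on $C$. The number $|\mu|$ is bounded as well. The new component of the field therefore gives

$$4(1-p_{\mathrm s})=p_{\mathrm h}+O(1/\Gamma).$$

For large $\Gamma$, we obtain $p_{\mathrm s}\ge\frac23$. Hence $z_{\mathrm s}\ge1/(6\alpha)$, and (3) yields

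$$\Gamma w_\dagger\ge C/(24\alpha).\tag{13}$$

We also have $w_\dagger=O(1/\Gamma)$. Indeed, if $p_{\mathrm h}\ge\frac12$, then $1-p_{\mathrm s}\ge\frac1{10}$, so $z_{\mathrm s}=O(1)$ by (1). If $p_{\mathrm h}<\frac12$, then $z_{\mathrm h}<0$, so $\Gamma w_\dagger\le Ar^2$.

The old components of $\mathbf g$ therefore equal $\mathbf g_0(\mathbf w)+\gamma\mathbf w$, up to an error of at most $\Gamma^{-2}$ times a polynomial in the old data, where

$$\gamma:=A(1-p_{\mathrm h}^2)+\frac C\Gamma p_{\mathrm s}(1-p_{\mathrm s})\ge0.$$

For large $\Gamma$, this implies $\mathbf w^{\mathsf T}\mathbf g_0(\mathbf w)\le2\|\mathbf w\|$ and $|w_\dagger|\le1$. Applying (4) to the old game gives $r\le R_0$, for a constant $R_0$ that does not depend on $C$.

Take $C\ge24\alpha(1+2R_0^2/(1-\kappa))$. By (13),

$$z_{\mathrm h}=\Gamma(\Gamma w_\dagger-Ar^2p_{\mathrm h})\ge\Gamma.$$

The tail bound gives $\gamma=O(1/\Gamma)$, and the claim follows for large $\Gamma$. ■

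We can now state the main result.

**Theorem 12** *Fix a rational $\kappa>0$, and consider the equilibrium problem for Nash logistic regression or the Nash support vector machine with this value of $\kappa$.*

1. *With uniform cost factors, the problem is solvable in polynomial time if $\kappa\ge\frac14$, and it is PPAD-complete if $\kappa<\frac14$.*
2. *With arbitrary cost factors, the problem is solvable in polynomial time if $\kappa\ge1$, and it is PPAD-complete if $\kappa<1$.*

*Both hardness statements hold with polynomially bounded features and inverse-polynomial $\varepsilon$.*

**Proof.** Theorem 5 gives the algorithms, and Lemma 3 gives membership in PPAD.

For $\kappa<\frac14$, apply Proposition 8 and Lemmas 9 and 10 to an End-of-Line instance. The resulting game has polynomial $M$. By Lemma 3, there is an inverse-polynomial $\varepsilon$ for which every $\varepsilon$-equilibrium satisfies $\|\mathbf g(\mathbf w)\|\le\eta^4$. Rounding block $X$ or $Y$ of $\mathbf w/\eta$ then gives an End-of-Line solution.

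For $\frac14\le\kappa<1$ and arbitrary cost factors, carry out this construction with parameter $\frac18$ and apply Lemma 11. The bound $M$ remains polynomial, so Lemma 3 applies in the same way. ■

## 6. Conclusion

We determined the worst-case complexity of Nash logistic regression and the Nash support vector machine for every strength of regularization. The sufficient condition of Brückner et al. (2012) marks the exact computational boundary when cost factors are arbitrary. With uniform cost factors, the boundary is lower by a factor of four. Below these values, no algorithm runs in time polynomial in the input size and $1/\varepsilon$ unless every PPAD problem can be solved in polynomial time. The same hardness applies to performative stability for regularized logistic regression against these best-responding senders.

Theorem 5 also identifies what the hardness needs. The sample must not be weakly separable, and the legitimate senders must be sufficiently mobile. Cheap manipulation by spam senders alone never makes the problem hard.

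Our results concern finding an equilibrium and make no claim of uniqueness for $\kappa<1$. Although the factor of four matches the one observed by Brückner et al., we do not claim that it explains their experiments, whose samples are tractable for every $\kappa$ by Theorem 5. The complexity at constant accuracy remains open.
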